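# Convex Sets in Fixed Dimension Are Learnable for Non-Malicious Distributions, but Confidence Is Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Baum's non-malicious protocol the distribution of examples is arbitrary, and the target is an arbitrary concept moved by an independent, uniformly random rotation. On the sphere $S^d$, with $d\ge2$ fixed and $\epsilon,\delta$ small, the number of examples needed to learn a nested difference of $l$ convex sets to error $\epsilon$ with confidence $1-\delta$ is shown to be
$$\Theta\Big((l/\epsilon)^{\frac{d+1}{2}}\,\delta^{-\frac{d-1}{2d}}\Big).$$
The lower bound applies to every algorithm, so confidence in this protocol cannot in general be bought at logarithmic cost. The upper bound needs no smoothness of the sets and no assumption on the distribution. For one convex set it is attained in polynomial time, up to a polylogarithmic factor. In an appendix we show that Baum's bound of $O(n/(\epsilon^3\delta^2))$ examples for the Perceptron algorithm on $S^n$ is tight when $n\ge1/\epsilon$ and $\epsilon,\delta$ are small.

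## §1: Introduction

Convex sets have infinite V-C dimension, already in the plane, and so cannot be learned in the protocol of [Valiant, 1984]. [Baum, 1990] argued that this protocol asks too much, and offered two ways of asking less. The first is to fix the distribution. He showed that convex sets, and nested differences of convex sets, are learnable in fixed dimension when examples are uniform. The second is to allow any distribution, but to forbid the adversary who chooses it to communicate with the adversary who chooses the target. In this *non-malicious* protocol he showed that the Perceptron algorithm learns half spaces in polynomial time.

Two questions arise when these results are put side by side. What does it cost to replace the uniform distribution by an arbitrary non-malicious one, for classes of infinite V-C dimension? And must the cost be polynomial in $1/\delta$? Baum's Perceptron bound contains a factor $\delta^{-2}$, which comes from Markov's inequality. For half spaces other algorithms need only $\log(1/\delta)$, and one might hope that this is always so.

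We will answer both questions for Baum's nested convex sets. The power of $\epsilon$ is the same as for the uniform distribution. A power of $\delta$ is unavoidable, but its exponent is $d$ times smaller than Markov's inequality suggests. Section 2 states the results and compares them with earlier work. Section 3 constructs the hard distribution. Section 4 contains the main step of the matching upper bound, a moment inequality for the way a randomly rotated convex set can cut a fixed set of points. Section 5 turns this inequality into learning algorithms. In Appendix A we return to the Perceptron algorithm and show that, in high dimension, its bound cannot be improved in any parameter.

## §2: Non-Malicious Learning of Convex Sets

Fix $d\ge2$. Outside the appendix, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

A *convex set* on $S^d\subset\Re^{d+1}$ is the intersection of $S^d$ with a closed convex cone. Central projection identifies an open hemisphere with $\Re^d$, and every compact convex subset of $\Re^d$ then becomes such a set. A *nested difference* of convex sets $R_1\supseteq\dots\supseteq R_l$ is the concept $R_1-R_2+R_3-\dots$, which is positive at the points lying in an odd number of the $R_i$.

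Baum formalizes the absence of communication by requiring that the target have no preferred orientation relative to the distribution. Accordingly, adversary 1 chooses a nested difference $f_0$ of $l$ convex sets, and adversary 2 chooses a Borel probability distribution $D$ on $S^d$. A rotation $\rho$ is drawn uniformly from $SO(d+1)$, and the target is $f(x)=f_0(\rho^{-1}x)$. The learner calls $m$ independent examples $(x,f(x))$, with $x$ drawn from $D$, and outputs a hypothesis $g$. It *fails* if $D(f\ne g)>\epsilon$.

Let $m^*(l,\epsilon,\delta)$ be the least $m$ for which some learner fails with probability at most $\delta$, for every $f_0$ and $D$. The probability is over $\rho$, the examples and the learner's coins.

**Theorem 1:** For all $l\ge1$ and $0<\epsilon,\delta\le c$,
$$c\,(l/\epsilon)^{\frac{d+1}{2}}\,\delta^{-\frac{d-1}{2d}}\;\le\;m^*(l,\epsilon,\delta)\;\le\;C\,(l/\epsilon)^{\frac{d+1}{2}}\,\delta^{-\frac{d-1}{2d}}. \tag{1}$$
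The lower bound holds even for a learner that is told $D$ and $\rho$.

**Theorem 2:** For $l=1$ and $0<\epsilon,\delta\le1/2$, there is a learner that calls
$$m=O\Big(\epsilon^{-\frac{d+1}{2}}\,\delta^{-\frac{d-1}{2d}}\log^{d+1}\tfrac1{\epsilon\delta}\Big)$$
examples, performs $m^{O(d)}$ arithmetic operations on real numbers, outputs an intersection of half spaces, and fails with probability at most $\delta$.

**Remarks:** (1) In dimension two, Theorem 1 gives $\Theta(\epsilon^{-3/2}\delta^{-1/4})$ examples for one convex set.

(2) Theorem 1 concerns examples only. We do not know whether (1) can be attained in polynomial time, or, when $l>1$, attained in polynomial time up to logarithms. We make no claim about the dependence of the constants on $d$.

(3) The usual way of raising confidence, by repeating the learner and testing the results, does not work here because $\rho$ is drawn only once.

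(4) Baum's own algorithm, which outputs the convex hull of the positive examples, does not learn in this protocol. Let $f_0$ be a cap of angular radius $\pi/4$, and let $D$ be uniform on the boundary of a cap of radius $\pi/8$. With probability at least $c$ the target contains the support of $D$. The hull of any finite sample then has error 1.

Earlier work on convex sets mostly restricts the distribution. For uniform examples, the hull algorithm needs $O(\epsilon^{-(d+1)/2}+\epsilon^{-1}\log(1/\delta))$ examples, and the power of $\epsilon$ is optimal [Bárány and Larman, 1988; Brunel, 2017]. There are also results for Gaussian distributions [Klivans et al., 2008], product distributions [Harms and Yoshida, 2020], bounded densities in the plane [Eden et al., 2025], and polyhedra with a margin [Gottlieb et al., 2021]. The closest protocol is that of [Chandrasekaran et al., 2024], who allow any bounded distribution and compete with the average error of a randomly translated concept. Theirs is an agnostic guarantee of a different kind, and their sample bound for convex sets is exponential in a power of $1/\epsilon$.

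The best bound we can extract from earlier tools for the present protocol is as follows. By Baum's Markov argument, with probability $1-\delta$ a band of width $c\epsilon\delta$ around the target's boundary has mass at most a small multiple of $\epsilon$. By [Dudley, 1974], a polytope with $O((\epsilon\delta)^{-(d-1)/2})$ facets has its boundary in this band. Learning that polytope takes about $\epsilon^{-(d+1)/2}\delta^{-(d-1)/2}$ examples. The Markov step is sharp when $D$ consists of a few atoms, but atoms are easy to learn. A hard distribution must lie close to the boundary in many places at once, and this is much less likely. Section 4 measures how much less.

The exponent in (1) was suggested by the $L^p$ improving property of spherical means [Strichartz, 1970; Littman, 1973], for which a thin shell like that of section 3 is a standard test example. Those theorems concern smooth curved surfaces and are not used in our proofs.

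## §3: The Lower Bound

We place $D$ on a shell of width about $s$ and hide many independent bits in the target's boundaries. The rotation aligns the target with the shell with probability about $s^d$. When it does, the examples are concentrated by a factor $1/s$ on the region where the bits are hidden.

*Proof of the lower bound in Theorem 1:* Let $0<s\le1/4$ and $0<\eta\le1$ be parameters, and put $h=\eta s/l$. Let $e$ be the north pole. Take $D$ uniform on the zone
$$Z=\{x\in S^d:\ |\angle(x,e)-\pi/4|\le2s\},$$
whose area lies between $cs$ and $Cs$.

Identify the northern hemisphere with $\Re^d$ by central projection. On $\{|z|\le2\}$, area and Lebesgue measure agree up to constant factors. For $1\le i\le l+1$, let $B_i$ be the closed ball about the origin of radius $t_i=1+(l+1-i)s/l$. Choose unit vectors $v_1,\dots,v_J\in\Re^d$ at mutual distances at least $3\sqrt h$, with $J\ge ch^{-(d-1)/2}$. For $i\le l$ and $j\le J$ define the *piece*
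$$V_{ij}=\{z\in B_i:\ z\cdot v_j>t_i-h\}.$$
Since $h\le s/l$, this piece lies in $B_i\setminus B_{i+1}$. It also lies within distance $\sqrt{2t_ih}$ of $t_iv_j$. Hence the $lJ$ pieces are disjoint. Each has volume between $ch^{(d+1)/2}$ and $Ch^{(d+1)/2}$.

Choose independent fair bits $\sigma_{ij}$, and let $R_i$ be $B_i$ with those pieces $V_{ij}$ removed for which $\sigma_{ij}=1$. Then $R_i$ is compact and convex, and $B_{i+1}\subseteq R_i\subseteq B_i$. Let $f_0$ be the nested difference of the $R_i$. Its value on $V_{ij}$ is $i-\sigma_{ij}$ modulo 2. Outside the pieces its value does not depend on the bits.

The event $\angle(\rho e,e)\le s$ has probability at least $c_0s^d$. Fix any $\rho$ in this event. Points of the pieces make an angle between $\pi/4$ and $\pi/4+s/2$ with $e$, so every rotated piece lies in $Z$. Its $D$-measure is therefore between $c_1\mu$ and $C_1\mu$, where $\mu=h^{(d+1)/2}/s$.

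Suppose that $m\le1/(2C_1\mu)$. Each piece then contains no example with probability at least $1/2$. The bit of such a piece is independent of everything the learner sees. So with conditional probability at least $1/2$, the hypothesis is wrong on at least half the measure of that piece.

Let $Y$ be the fraction of pieces on which the hypothesis is wrong on at least half the measure. We have $E\,Y\ge1/4$ and $Y\le1$, so $Y\ge1/8$ with probability at least $1/7$. In that case the error is at least
$$lJc_1\mu/16\;\ge\;c_2\,lh/s\;=\;c_2\eta .$$

Now take $\eta=2\epsilon/c_2$ and $s=(14\delta/c_0)^{1/d}$, which is permitted when $\epsilon,\delta\le c$. The learner fails with probability at least $2\delta$ on average over the bits, and hence for some fixed choice of them. This holds whenever
$$m\le\frac1{2C_1\mu}=\frac1{2C_1}\Big(\frac l\eta\Big)^{\frac{d+1}2}s^{-\frac{d-1}2},$$
and the right side is a constant multiple of $(l/\epsilon)^{(d+1)/2}\delta^{-(d-1)/(2d)}$. **Q.E.D.**

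## §4: How a Rotated Convex Set Cuts a Fixed Sample

Let $K\subseteq\Re^{d+1}$ be a closed convex cone, and let $K^\circ=\{u:u\cdot z\le0\text{ for all }z\in K\}$ be its polar. We use the decomposition of [Moreau, 1962]. Every $x$ is uniquely a sum of two orthogonal vectors $\pi(x)\in K$ and $\pi^\circ(x)\in K^\circ$. The maps $\pi,\pi^\circ$ are the nearest point projections onto the two cones, and so are 1-Lipschitz. The distance from $x$ to $K$ is
$$F(x)=|\pi^\circ(x)|=\max\{v\cdot x:\ v\in K^\circ,\ |v|\le1\},$$
and the gradient of $F^2/2$ is $\pi^\circ$.

Call an orthonormal pair $(y,u)$ a *flag*, and call it a *flag of $K$* if $y\in K$ and $u\in K^\circ$. It then records a boundary point and an outward normal there. If $x\in S^d$ and $t=F(x)$ lies in $(0,1)$, then
$$x=\sqrt{1-t^2}\;y+t\,u \tag{2}$$
for a unique flag $\phi(x)=(y,u)$ of $K$.

We measure the distance between arbitrary flags by
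$$\Delta\big((y,u),(y',u')\big)=\max\big\{|y-y'|,\ |u-u'|,\ |u\cdot y'|^{1/2},\ |u'\cdot y|^{1/2}\big\}.$$
This is a version of the parabolic metric of harmonic analysis (see e.g. [Smith, 1998]). A set of flags is *$r$-separated* if its members are at mutual distances at least $r$.

**Lemma 3:** (a) $\Delta$ is a metric. For two flags of the same cone it equals $\max\{|y-y'|,|u-u'|\}$.

(b) For $r\le1/64$, an $r$-separated set is finite and has at most $C$ members in any ball of radius $3r$. A $(1/64)$-separated set has at most $C$ members in all.

*Proof:* Any three flags satisfy
$$u\cdot y''=u\cdot y'+u'\cdot y''+(u-u')\cdot(y''-y').$$
If the two consecutive distances are $a$ and $b$, the right side is at most $a^2+b^2+ab\le(a+b)^2$ in absolute value. This and the symmetric estimate give the triangle inequality. Taking the third flag equal to the first gives
$$u\cdot y'+u'\cdot y=-(u-u')\cdot(y-y'). \tag{3}$$
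For flags of one cone, both terms on the left are nonpositive. Each is thus at most $|u-u'|\,|y-y'|$ in absolute value, which proves (a).

For (b), it suffices by the usual packing argument to show that a ball of radius $r\le1/2$ about $(y,u)$ has invariant measure between $cr^{2d}$ and $Cr^{2d}$. The conditions $|y'-y|\le r$ and $|u\cdot y'|\le r^2$ confine $y'$ to measure $Cr^{d+1}$. Given $y'$, the condition $|u'-u|\le r$ confines $u'\perp y'$ to measure $Cr^{d-1}$.

Conversely, the $y'$ with $|y'-y|\le r/2$ and $|u\cdot y'|\le r^2/4$ have measure at least $cr^{d+1}$. For each of them, some unit vector orthogonal to $y'$ lies within $r/2$ of $u$. So the $u'\perp y'$ with $|u'-u|\le r$ have measure at least $cr^{d-1}$. These satisfy $|u'\cdot y|\le r^2$ by (3). **Q.E.D.**

Let $P$ be a list of $m$ points of $S^d$. For $k\ge6$ and $r=2^{-k}$, let $N_k(K,P)$ be the largest size of an $r$-separated subset of
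$$\{\phi(x):\ x\in P,\ 0<F(x)<32r^2\}.$$
It counts the different places where $P$ comes within about $r^2$ of $K$ from outside. Put
$$N(K,P)=1+\sum_{k\ge6}N_k(K,P).$$
Only finitely many terms are nonzero. We will see in section 5 that $O(N(K,P))$ bits describe the labels that $K$ gives to $P$.

We bound $N_k$ by estimating one determinant from both sides. Let $\mathfrak{so}$ be the space of skew-symmetric $(d+1)\times(d+1)$ matrices, with the Frobenius inner product. To a flag $\phi=(y,u)$ attach
$$\xi_\phi=uy^T-yu^T\in\mathfrak{so}.$$
Then $\langle\xi_\phi,S\rangle=2\,u\cdot Sy$, which is twice the speed at which the infinitesimal rotation $S$ pushes $y$ in the direction $u$. Write $\xi\otimes\xi$ for the operator $S\mapsto\langle\xi,S\rangle\xi$.

**Lemma 4:** Let $\phi_1,\dots,\phi_N$ be $r$-separated flags of $K$, where $r\le1$ and $1\le N\le m$. Then $N\le Cr^{-(d-1)}$, and
$$\det\Big(I+\frac1{mr^2}\sum_j\xi_{\phi_j}\otimes\xi_{\phi_j}\Big)\ge\frac{c\,N^{d+2}}{m^dr^2}. \tag{4}$$

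*Proof:* Discarding flags only decreases the determinant. By the pigeonhole principle we may therefore assume, at the cost of a constant factor in $N$, that $|y_j-y_1|\le1/10$ and $|u_j-u_1|\le1/10$ for all $j$. Let $o=(y_1-u_1)/\sqrt2$ and
$$p_j=\xi_{\phi_j}o=a_jy_j+b_ju_j,\qquad a_j=-u_j\cdot o,\quad b_j=y_j\cdot o .$$
Both $a_j$ and $b_j$ lie in $[0.6,0.81]$. Since $\xi_{\phi_j}$ is skew, $q_j=p_j/|p_j|$ is a unit vector in the $d$-dimensional space $o^\perp$.

By uniqueness of the Moreau decomposition, $\pi(q_j)$ and $\pi^\circ(q_j)$ are the multiples $a_jy_j/|p_j|$ and $b_ju_j/|p_j|$. Both have length at least $1/2$, and normalization is 2-Lipschitz on such vectors. Hence $|y_i-y_j|$ and $|u_i-u_j|$ are at most $2|q_i-q_j|$. Lemma 3(a) now gives $|q_i-q_j|\ge r/2$ for $i\ne j$.

On $o^\perp$ consider
$$Q=r^2I+\frac1N\sum_jq_jq_j^T,\qquad \|v\|=(v^TQ^{-1}v)^{1/2}.$$
The average of $\|q_j\|^2$ is at most $d$, so at least $N/2$ of the $q_j$ have $\|q_j\|\le\sqrt{2d}$. For each of these take the sector
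$$\{tv:\ 0<t\le1,\ v\in o^\perp,\ |v|=1,\ |v-q_j|<r/4\}.$$
The sectors are disjoint, and each has volume at least $cr^{d-1}$. Since $\|v-q_j\|\le|v-q_j|/r$, they all lie in the ellipsoid $\|v\|\le\sqrt{2d}+1$. Comparing volumes,
$$Nr^{d-1}\le C\sqrt{\det Q}. \tag{5}$$
As $\det Q\le2^d$, the first assertion follows.

The map $v\mapsto(vo^T-ov^T)/\sqrt2$ embeds $o^\perp$ isometrically in $\mathfrak{so}$. The compression of $\xi_{\phi_j}\otimes\xi_{\phi_j}$ to this subspace is $2p_jp_j^T\succeq q_jq_j^T$. By eigenvalue interlacing, compressing an operator $\succeq I$ cannot increase its determinant. Using also $N\le m$, the left side of (4) is at least
$$\det\Big(I+\frac1{mr^2}\sum_jq_jq_j^T\Big)\ge\Big(\frac N{mr^2}\Big)^d\det Q .$$
Now apply (5). **Q.E.D.**

For the opposite estimate we show that the same determinant is dominated by the Jacobian of an injective map with bounded image. This is the gradient map argument of Alexandrov from the theory of the Monge-Ampère equation (see [Gutiérrez, 2001]), applied here to a potential on the rotation group.

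**Lemma 5:** For $0<h\le1/2$ let
$$M(P)=\frac1{mh}\sum_{x\in P:\ 0<F(x)<h}\xi_{\phi(x)}\otimes\xi_{\phi(x)} .$$
Then $E_\rho\det\big(I+M(\rho P)\big)\le C$, for every $K$ and $P$.

*Proof:* Let $\Omega=\{A\in\mathfrak{so}:|A|<1/2\}$. For each $A$ the rotation $e^A\rho$ is uniform. It therefore suffices to prove, for every $P$, that
$$\int_\Omega\det\big(I+M(e^AP)\big)\,dA\le C. \tag{6}$$

Define
$$H(z)=\max\{v\cdot z-h|v|^2/2:\ v\in K^\circ,\ |v|\le1\}.$$
This equals $F(z)^2/(2h)$ when $F(z)\le h$, and $F(z)-h/2$ otherwise. Its gradient $\pi^\circ(z)/\max\{h,|\pi^\circ(z)|\}$ is Lipschitz and has length at most 1. Let $C_0$ bound the norm of the Hessian of $A\mapsto v\cdot e^Ax$ on $\Omega$, over all $|v|,|x|\le1$. Put
$$\Phi(A)=\frac1m\sum_{x\in P}H(e^Ax)+\frac{C_0+1}2|A|^2 .$$
Each function $H(e^Ax)+C_0|A|^2/2$ is a maximum of convex functions. So $\Phi$ is strictly convex and $\nabla\Phi$ is injective. Moreover $\nabla\Phi$ is Lipschitz, and $|\nabla\Phi|\le C$ on $\Omega$, with $C$ independent of $h$ and $m$. The area formula for Lipschitz maps gives
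$$\int_\Omega\det\nabla^2\Phi\;dA=\operatorname{vol}\nabla\Phi(\Omega)\le C. \tag{7}$$

Fix a point $A$ at which $\nabla\Phi$ is differentiable. We bound $\nabla^2\Phi(A)$ from below by touching each term $H(e^{A'}x)$ from below at $A'=A$ with a smooth function of $A'$.

Suppose first that $z=e^Ax$ has $t=F(z)\in(0,h)$ and flag $\phi=(y,u)$. Near $A$ use the function $(u\cdot e^{A'}x)^2/(2h)$. It comes from choosing $v=(u\cdot e^{A'}x)\,u/h$ in the definition of $H$, and it touches at $A$ because $u\cdot z=t$. Its Hessian at $A$ is at least $h^{-1}\gamma_x\otimes\gamma_x-C_0I$, where $\gamma_x$ is the gradient at $A$ of $u\cdot e^{A'}x$.

For every other $x$ use $v\cdot e^{A'}x-h|v|^2/2$, where $v$ attains the maximum at $A$. Its Hessian is at least $-C_0I$. Summing,
$$\nabla^2\Phi(A)\succeq I+\frac1{mh}\sum_{x\in P:\ 0<F(e^Ax)<h}\gamma_x\otimes\gamma_x .$$

It remains to compute $\gamma_x$. The derivative of the exponential at $A$ in the direction $S$ is $T(S)e^A$, where
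$$T(S)=\int_0^1e^{\tau A}Se^{-\tau A}\,d\tau .$$
As an operator on $\mathfrak{so}$, $T$ has norm at most 1, and $T-I$ has norm at most $|A|<1/2$. Hence $T^*T\preceq I$ and $|\det T|\ge c$. By (2) and skew-symmetry,
$$\langle\gamma_x,S\rangle=u\cdot T(S)z=\tfrac12\sqrt{1-t^2}\,\langle\xi_\phi,T(S)\rangle .$$
Since $t\le1/2$, we conclude that
$$\nabla^2\Phi(A)\succeq I+\tfrac18T^*M(e^AP)T\succeq\tfrac18T^*\big(I+M(e^AP)\big)T .$$
Taking determinants and using (7) proves (6). **Q.E.D.**

**Theorem 6:** For every closed convex cone $K$, every list $P$ of $m$ points and every $k\ge6$,
$$E_\rho\,N_k(\rho K,P)^{d+2}\le C\,m^d\,4^{-k}. \tag{8}$$
For any such cones $K_1,\dots,K_l$ and any $0<\delta<1$, with probability at least $1-\delta$ over $\rho$,
$$\sum_{i=1}^lN(\rho K_i,P)\le C\,l\,m^{\frac{d-1}{d+1}}\,\delta^{-\frac{d-1}{d(d+1)}}. \tag{9}$$

*Proof:* We have $N_k(\rho K,P)=N_k(K,\rho^{-1}P)$, and $\rho^{-1}$ is uniform. Take $h=32\cdot4^{-k}$ in Lemma 5, and keep in $M$ only the terms from a largest $2^{-k}$-separated set of flags. Lemma 4 then gives (8).

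For (9), let $R=(m^d/\delta)^{1/(d(d+1))}\ge1$. The first assertion of Lemma 4 shows that the terms with $2^k\le R$, together with the leading 1's, contribute at most $ClR^{d-1}$ for every $\rho$. By (8) and Minkowski's inequality, the sum of the remaining terms has $L^{d+2}$ norm at most
$$Cl\,(m^dR^{-2})^{\frac1{d+2}}=Cl\,\delta^{\frac1{d+2}}R^{d-1}.$$
Here we used $d(d+1)-2=(d+2)(d-1)$. By Markov's inequality for the $(d+2)$th power, this sum exceeds $ClR^{d-1}$ with probability at most $\delta$. Finally, $R^{d-1}$ is the product of the powers of $m$ and $\delta$ in (9). **Q.E.D.**

## §5: The Learning Algorithms

We will learn by finding a short description of the sample, following [Blumer et al., 1987]. Writing out a list of facets would waste a logarithmic factor. Instead we refine the boundary scale by scale, as in the entropy bound of [Bronshtein, 1976], but only at places where the sample requires it.

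For each $k\ge6$ fix a maximal $2^{-k}$-separated set $X_k$ of flags. Call its members the *nodes* of level $k$. Give each node of level $k+1$ a parent in $X_k$ within distance $2^{-k}$. By Lemma 3(b), the resulting forest has at most $C$ roots, and each node has at most $C$ children. To a node $\nu=(\hat y,\hat u)$ of level $k$, with $r=2^{-k}$, attach the region
$$W_\nu=\{x\in S^d:\ |x-\hat y|\le2r,\ \hat u\cdot x>3r^2\}.$$
Fix also a partition of $S^d$ into at most $C$ Borel cells of diameter less than $1/128$.

A *codeword* specifies a set of cells and a finite set of nodes closed under taking parents, with some of these nodes marked. It denotes the complement of the union of the chosen cells and the regions $W_\nu$ of the marked nodes. We write one bit for each cell and each root. Then we visit the chosen nodes in depth-first order, writing one bit for the mark and one for each possible child. This code is prefix-free, and a codeword with $j$ nodes has length at most $C(1+j)$.

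**Lemma 7:** For every closed convex cone $K$ and every list $P$:

(a) some codeword of length at most $CN(K,P)$ denotes a set that agrees with $K$ on $P$;

(b) some intersection of at most $CN(K,P)$ half spaces $\{z:u\cdot z\le0\}$ agrees with $K$ on $P$.

*Proof:* Call a point $x\in P\setminus K$ *far* if $F(x)\ge1/128$. Otherwise there is a unique $k=k(x)\ge6$ for which $r=2^{-k}$ and $t=F(x)$ satisfy $8r^2\le t<32r^2$.

(a) Choose all cells disjoint from $K$. They cover the far points. For each other $x\in P\setminus K$, mark a node $\nu=(\hat y,\hat u)$ of level $k(x)$ within distance $r$ of $\phi(x)=(y,u)$. Whenever $|z-\hat y|\le2r$,
$$|\hat u\cdot z-u\cdot z|=|(\hat u-u)\cdot(z-\hat y)-u\cdot\hat y|\le3r^2 .$$
Since $u\cdot z\le0$ on $K$, the region $W_\nu$ misses $K$. On the other hand, (2) gives $|x-y|\le\sqrt2\,t\le r$. Thus $|x-\hat y|\le2r$ and $\hat u\cdot x\ge t-3r^2>3r^2$, so $x\in W_\nu$.

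Choose the marked nodes and all their ancestors. A chosen node of level $j$ lies within $2\cdot2^{-j}$ of $\phi(x)$ for some $x$ with $k(x)\ge j$, and this $x$ has $F(x)<32\cdot4^{-j}$. A maximal $2^{-j}$-separated subset of these flags has at most $N_j(K,P)$ members. Every chosen node of level $j$ is within $3\cdot2^{-j}$ of one of them. By Lemma 3(b) there are at most $CN_j(K,P)$ such nodes. Summing over $j$ proves (a).

(b) Take a maximal set of far points at mutual Euclidean distances at least $1/256$. It has at most $C$ members. For each member $x'$, the unit vector $u'=\pi^\circ(x')/F(x')$ lies in $K^\circ$ and satisfies $u'\cdot x>0$ for all $x$ within $1/256$ of $x'$. These half spaces exclude all far points.

For each $k$, take a maximal $r$-separated subset of the flags of the points with $k(x)=k$. It has at most $N_k(K,P)$ members. If $\phi(x)$ is within $r$ of the member $(y',u')$, then (2) gives $u'\cdot x\ge-r^2+t/2>0$. All the half spaces we have chosen contain $K$, and together they exclude $P\setminus K$. **Q.E.D.**

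*Proof of the upper bound in Theorem 1:* Let a string of $l$ codewords denote the concept that is positive at points lying in an odd number of the $l$ sets. These strings again form a prefix-free code. The learner outputs the concept denoted by a shortest string consistent with the examples.

Condition first on $\rho$. A string of length $b$ whose error exceeds $(b\ln2+\ln(2/\delta))/m$ is consistent with probability at most $2^{-b}\delta/2$. By Kraft's inequality, with probability at least $1-\delta/2$ no such string is consistent.

Now condition instead on the list $P$ of unlabeled examples. It is independent of $\rho$, so Theorem 6 applies to the cones defining $f_0$. By Lemma 7(a), with probability at least $1-\delta/2$ some consistent string has length at most a constant times the right side of (9).

Thus with probability at least $1-\delta$ the error is at most
$$C\,l\,m^{-\frac2{d+1}}\,\delta^{-\frac{d-1}{d(d+1)}}+\frac{\ln(2/\delta)}m .$$
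The second term is at most a constant times the first. The error is therefore at most $\epsilon$ once $m$ reaches the right side of (1). **Q.E.D.**

*Proof of Theorem 2:* We use the greedy covering algorithm of [Blumer et al., 1989]. Enumerate, in $m^{O(d)}$ operations, the subsets of the sample of the form $\{x:u\cdot x>0\}$. Keep those that contain no positive example, and cover the negative examples greedily. Output the intersection of the complementary half spaces.

By Theorem 6 and Lemma 7(b), with probability at least $1-\delta/2$ there is a cover of size at most
$$j_0=C\,m^{\frac{d-1}{d+1}}\delta^{-\frac{d-1}{d(d+1)}}.$$
The greedy cover then has size at most $j=\lceil j_0(1+\ln m)\rceil$.

Intersections of at most $j$ such half spaces induce at most $\Pi=(2m+1)^{(d+1)j}$ labelings of any $2m$ points. For a class with this growth, the probability that some consistent member has error greater than $\epsilon$ is at most $2\Pi\,2^{-\epsilon m/2}$, provided $m\ge8/\epsilon$ [Blumer et al., 1989]. This is at most $\delta/2$ once $\epsilon m\ge Cj_0\log^2(2m)$, which holds for the stated $m$. **Q.E.D.**

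## Appendix A: The Perceptron Bound Is Tight in High Dimension

The Perceptron algorithm of [Baum, 1990] starts from $(w,\theta)=(0,0)$ and calls a fresh example at each step. It predicts positive when $w\cdot x\ge\theta$. After a mistake on $x$ with label $b=\pm1$, it moves to $(w+bx,\theta-b)$. Baum's Corollary 2 says that, for non-malicious distributions on $S^n$, it reaches error $\epsilon$ with confidence $1-\delta$ within $O(n/(\epsilon^3\delta^2))$ examples.

[Dasgupta et al., 2009] proved a lower bound of $\Omega(1/\epsilon^2)$ updates for the uniform distribution. Spielman's commentary on [Blum and Dunagan, 2002] points out the heavy tail in the corresponding smoothed running time bound. The following example matches Baum's bound in all three parameters at once, and no rule for choosing the stopping time can avoid it. It uses the idea, going back to [Minsky and Papert, 1969], that integrality forces large weights.

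**Theorem 8:** There is an absolute constant $c>0$ with the following property. For $0<\epsilon,\delta\le c$ and $n\ge1/\epsilon$, there is a distribution $D$ on $S^n$ such that, for a uniformly random target half space through the origin, with probability greater than $\delta$ every hypothesis the Perceptron algorithm holds during its first $T=\lfloor cn/(\epsilon^3\delta^2)\rfloor$ examples has error greater than $\epsilon$.

*Proof:* Put
$$L=\lfloor1/(40\epsilon)\rfloor,\qquad n'=n+1-L\ge n/2,\qquad r=24\delta/L,\qquad a=\sqrt{1-r^2}.$$
Let $D$ be uniform on the $4Ln'$ points $\pm ae_j\pm re_i$ with $1\le j\le L<i\le n+1$. The points with a given $j$ form *cluster $j$*. Take the target's normal to be a standard Gaussian vector $g$.

Say that cluster $j$ is *cut* if $r/2\le ag_j\le r$. For small $c$ this has probability $p$ between $r/6$ and $r/4$, so $4\delta\le Lp\le6\delta$. Let $I$ count the first $T$ examples that satisfy $|g\cdot x|<1/L$. Let $E_j$ be the event that cluster $j$ is cut and that:

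1. no other cluster is cut;
2. at least $n'/4$ indices $i>L$ have $|g_i|<1/2$, and at least $n'/4$ have $|g_i|>1$;
3. $|g|^2\le10(n+1)$;
4. $I\le20T/L$.

Given that cluster $j$ is cut, each of the four conditions fails with probability at most $1/10$ when $c$ is small. The first follows from a union bound. The second follows from the law of large numbers, since both Gaussian probabilities exceed $0.3$. The last two follow from Markov's inequality. For the fourth, note that $g\cdot x$ is standard normal and independent of $g_j$ when $x$ is outside cluster $j$, so the conditional mean of $I$ is at most $2T/L$. The events $E_j$ are disjoint, so their union has probability at least $0.6Lp>\delta$.

Assume $E_j$, and let $U$ be the number of updates in the first $T$ steps. Each update increases $|w|^2+\theta^2$ by at most 2 and increases $g\cdot w$ by $|g\cdot x|$. Hence $(U-I)/L\le|g|\sqrt{2U}$, which gives
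$$U\le2I+8L^2|g|^2\le40T/L+80L^2(n+1).$$
For small $c$, the right side is less than $n'/(64r^2)$. So every hypothesis held satisfies $|w|^2<n'/(32r^2)$. Its coordinate $w_j$ is also an integer multiple of $a$.

Consider any such hypothesis. If a point $x$ has label $b$ and $b\,w\cdot x\le0$, then one of $x$ and $-x$ is misclassified, whatever $\theta$ is. We find at least $n'/8$ such points among the $ae_j\pm re_i$.

Suppose $w_j\le0$. For each $i>L$ with $|g_i|<1/2$, both points $ae_j\pm re_i$ are positive, and one of them has $w\cdot x\le0$. There are at least $n'/4$ such $i$.

Suppose instead $w_j\ge a$. For each $i>L$ with $|g_i|>1$, one of the points $ae_j\pm re_i$ is negative. It has $w\cdot x>a^2-1/2>0$ unless $|w_i|\ge1/(2r)$. Fewer than $n'/8$ coordinates of $w$ are that large, so at least $n'/8$ such $i$ remain.

In either case the error is at least $(n'/8)/(4Ln')=1/(32L)>\epsilon$. **Q.E.D.**
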